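# Rayleigh–Ritz accuracy for the extreme eigenvectors of a sequence of Hermitian matrices from one set of sampled rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ positive semidefinite matrices of order $n$, each with relative spectral gap at least $\gamma$, whose leading eigenvectors lie within distance $\varepsilon$ of a known subspace of dimension $r$, such as the span of a snapshot matrix. We prove that a single random set of $O(\gamma^{-1}r\log(rN/\delta))$ rows suffices to compute all $N$ eigenvectors with error $O(\varepsilon/\sqrt\gamma)$, with probability $1-\delta$. The rows are drawn from the subspace alone. Up to a constant, the error is the a priori bound for the Rayleigh–Ritz method, which reads every entry. The number of rows depends on neither $n$ nor $\varepsilon$, and no smoothness along the sequence is needed. For $\gamma\le 1/20$ we show that, in the worst case, no method with rows fixed in advance can use fewer, up to a constant factor and as long as this number is below $n$. The main idea is to multiply independent unbiased subsampled Rayleigh–Ritz matrices. Pooling leverage-score samples into one least-squares problem, as proposed by Hrobat and Nakatsukasa, can require $\Omega(r^2)$ rows. We also show that interior eigenvectors, and quadratically accurate eigenvalues, can require $\Omega(n)$ fixed rows. A shift or a dilation extends the upper bound to smallest eigenvalues and, reading columns as well, to leading singular vectors.

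## 1. Introduction

Parametric and time-dependent models often lead to a long sequence of eigenvalue problems
$$A_ix_i=\lambda_1(A_i)\,x_i,\qquad i=1,\dots,N,$$
where $\lambda_1$ denotes the largest eigenvalue. Reduced basis methods [6, 19] solve a few of them in full and collect the solutions, the *snapshots*, in a subspace with orthonormal basis $Q\in\mathbb C^{n\times r}$. For every other matrix $A$, the Rayleigh–Ritz method diagonalizes $M=Q^*AQ$. Forming $M$ requires, in general, every entry of $A$.

Hrobat and Nakatsukasa [9] proposed to replace $M$ with
$$(SQ)^\dagger SAQ=\operatorname{argmin}_{B\in\mathbb C^{r\times r}}\|S(AQ-QB)\|_F,\tag{1.1}$$
where $S$ selects a few rows. The rows are chosen from $Q$ and reused along the sequence, and the reported speedups are large. Their analysis bounds the distance from (1.1) to $M$ by a multiple of the block residual $\|(I-QQ^*)AQ\|_F$.

However, a snapshot space is built to contain one eigenvector of each matrix, and it need not be nearly invariant. The block residual can be of order $\|A\|$ even when the wanted eigenvector lies exactly in $\operatorname{span}(Q)$. This leaves open the question on which the method rests: *can rows chosen from $Q$ alone deliver the accuracy of Rayleigh–Ritz, and how many are needed?*

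We answer this question for extreme eigenvalues of Hermitian matrices. Suppose that each $A_i$ is positive semidefinite with $\lambda_2\le(1-\gamma)\lambda_1$, and let $\varepsilon_i$ be the distance from its unit leading eigenvector to $\operatorname{span}(Q)$. We show that one random set of
$$s=O\!\left(\frac r\gamma\log\frac{rN}\delta\right)\tag{1.2}$$
rows gives, with probability $1-\delta$, approximations with
$$\sin\angle(\hat x_i,x_i)\le C\,\varepsilon_i/\sqrt\gamma\qquad\text{for all }i$$
(Theorem 4.1). This holds for every $Q$ and does not require $\varepsilon_i$ to be small. In particular, any bound on the snapshot error, such as the exponential bounds of [9, §3.1], passes to the computed eigenvectors. For $\gamma\le1/20$, the count (1.2) is optimal in $r$, $\gamma$, $N$ and $\delta$ simultaneously, until it reaches the order of $n$ (Theorem 3.3).

The algorithm cannot simply be (1.1) with leverage scores, since spurious eigenvalues can then persist up to $s\approx r^2$ (Proposition 3.4). We instead split the rows into batches of size $O(r)$, form an unbiased estimate of $M$ from each batch, and *multiply* the estimates. The noise that one batch adds to a vector is no larger than the damping that $M$ applies to it, so the product is stable in mean square. An exact eigenvector in $\operatorname{span}(Q)$ is an eigenvector of every factor, which is why $s$ does not grow as $\varepsilon\to0$.

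Section 2 constructs the subsampled matrices. Section 3 analyzes their products and proves the lower bounds. Section 4 gives the algorithm and the main theorem, which is proved in Section 5. Section 6 discusses earlier work, and Section 7 treats smallest eigenvalues and singular vectors.

#### Terminology

- A random set of rows is *fixed* if it is drawn without looking at the matrices. It may depend on $Q$, $\gamma$, $N$ and $\delta$. The matrices are chosen independently of the draw.
- Rows are *adaptive* if each may depend on the rows already read.
- $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the 2-norm.

## 2. Subsampled matrices for eigenvalue problems

We work with one matrix at a time, under the following assumption.

**Assumption 2.1.** The matrix $Q\in\mathbb C^{n\times r}$, $r\ge2$, has orthonormal columns. The matrix $A\in\mathbb C^{n\times n}$ is Hermitian positive semidefinite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Moreover $\lambda_1>0$ and $\lambda_2\le(1-\gamma)\lambda_1$ for a known $\gamma\in(0,1]$.

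Let $x$ be a unit eigenvector for $\lambda_1$ and put $\varepsilon=\|(I-QQ^*)x\|$. Let $(\theta,u)$ be a leading eigenpair of $M=Q^*AQ$, with $\|u\|=1$. For nonzero $y\in\mathbb C^r$ define
$$D(y)=1-\frac{y^*My}{\lambda_1\|y\|^2},\qquad \Delta=D(u),\qquad \eta=\frac\Delta\gamma,\qquad y_\perp=(I-uu^*)y .$$
Thus $\Delta$ is the relative eigenvalue error of Rayleigh–Ritz. We have the classical bounds [17, Chap. 11]
$$\sin^2\angle(Qy,x)\le D(y)/\gamma,\qquad \Delta\le\varepsilon^2.\tag{2.1}$$
The first follows by expanding $Qy$ in eigenvectors of $A$. The second follows from $A\succeq\lambda_1xx^*$, using the trial vector $Q^*x$. Together they give $\sin\angle(Qu,x)\le\varepsilon/\sqrt\gamma$ for the Ritz vector.

Our algorithms are invariant under scaling of $A$, so in their analysis **we normalize $\lambda_1=1$**. Then $\theta=1-\Delta$ and $0\preceq M\preceq I$. By Cauchy interlacing, $M\preceq(1-\gamma)I$ on $u^\perp$.

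We use one result on least squares.

**Lemma 2.2** ([5, Theorem 1.1, eq. (2)], with $\kappa=0$ and $4r$ points). *From $Q$ one can draw, in polynomial time, a random weighted row-selection matrix $S\in\mathbb R^{4r\times n}$ such that $Y=(SQ)^\dagger S$ satisfies $YQ=I$ almost surely and*
$$\mathbb E\|(I-QY)w\|^2\le5\,\|(I-QQ^*)w\|^2\qquad\text{for every }w\in\mathbb C^n.$$

The matrix $Y$ may be biased. We correct this with the debiasing step of Gruhlke, Nouy and Trunschke [8].

**Lemma 2.3.** *From $Q$ one can draw a random $Z\in\mathbb C^{r\times n}$ with at most $9r$ nonzero columns such that $\mathbb EZ=Q^*$ and*
$$\mathbb E\|(Z-Q^*)w\|^2\le\|(I-QQ^*)w\|^2\qquad\text{for every }w\in\mathbb C^n.$$

*Proof.* Let $\pi_j=\|Q^*e_j\|^2/r$. Draw $j_1,\dots,j_{5r}$ from $\pi$, independently of each other and of $Y$, and put
$$G=\frac1{5r}\sum_{i=1}^{5r}\frac{Q^*e_{j_i}e_{j_i}^T}{\pi_{j_i}},\qquad Z=Y+G(I-QY).$$
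Then $\mathbb EG=Q^*$, and for every fixed $v$,
$$\mathbb E\|(G-Q^*)v\|^2\le\frac1{5r}\sum_{j:\pi_j>0}\frac{\|Q^*e_j\|^2|v_j|^2}{\pi_j}\le\frac{\|v\|^2}5 .$$
Since $Z-Q^*=(G-Q^*)(I-QY)$, both claims follow by conditioning on $Y$ and using Lemma 2.2. Every nonzero column of $Z$ has the index of a nonzero column of $Y$ or $G$. ∎

We call $\widehat M=ZAQ$ a *subsampled matrix*. It is computed from at most $9r$ rows of $A$. The next lemma is the only property of it that we use.

**Lemma 2.4.** *Under Assumption 2.1, $\mathbb E\widehat M=M$, and for every $y\in\mathbb C^r$,*
$$\mathbb E\|(\widehat M-M)y\|^2\le y^*(M-M^2)y\le y^*(I-M)y.\tag{2.2}$$

*Proof.* Apply Lemma 2.3 to $w=AQy$. Since $A^2\preceq A$,
$$\|(I-QQ^*)AQy\|^2=y^*(Q^*A^2Q-M^2)y\le y^*(M-M^2)y.\qquad∎$$

Note that (2.2) is one-sided. It gives no comparable bound for $\widehat M^*$ or for $\|\widehat M-M\|$.

## 3. Theoretical results

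### 3.1. Theoretical results on products of subsampled matrices

Let $\widehat M_1,\widehat M_2,\dots$ be independent subsampled matrices.

**Lemma 3.1.** *Under Assumption 2.1, let $y_0$ be a fixed unit vector, $y_k=\widehat M_k\cdots\widehat M_1y_0$ and $b_0=\|(y_0)_\perp\|^2$. For every $k$:*

- (a) $\mathbb E\|y_k\|^2\le1$;
- (b) $\mathbb E\|(y_k)_\perp\|^2\le(1-\gamma)^kb_0+\eta$;
- (c) $\sum_{j<k}\mathbb E\,y_j^*(I-M)y_j\le b_0+2k\Delta$;
- (d) $\mathbb E|u^*y_k-\theta^ku^*y_0|^2\le b_0+2k\Delta$.

*Proof.* Write $y_k=My_{k-1}+\xi_k$. Given the past, $\xi_k$ has mean zero and its variance is bounded by (2.2). The conditional mean of $\|y_k\|^2$ is therefore at most
$$y_{k-1}^*M^2y_{k-1}+y_{k-1}^*(M-M^2)y_{k-1}\le\|y_{k-1}\|^2,$$
which proves (a).

Put $z_k=(y_k)_\perp$, so that $z_k=Mz_{k-1}+(\xi_k)_\perp$. The conditional mean of $\|z_k\|^2$ is at most
$$z_{k-1}^*M^2z_{k-1}+z_{k-1}^*(M-M^2)z_{k-1}+\theta(1-\theta)|u^*y_{k-1}|^2\le z_{k-1}^*Mz_{k-1}+\Delta\|y_{k-1}\|^2 .$$
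With $b_k=\mathbb E\|z_k\|^2$ and $f_k=\mathbb E\,z_k^*(I-M)z_k$, this and (a) give
$$b_k\le b_{k-1}-f_{k-1}+\Delta .$$
Since $f_{k-1}\ge\gamma b_{k-1}$, we obtain (b). Summing the same inequality gives $\sum_{j<k}f_j\le b_0+k\Delta$. As $\mathbb E\,y_j^*(I-M)y_j\le f_j+\Delta$, we obtain (c).

Finally,
$$u^*y_k-\theta^ku^*y_0=\sum_{j=1}^k\theta^{k-j}u^*\xi_j$$
is a sum of orthogonal random variables. Hence (d) follows from (2.2) and (c). ∎

When the subspace is accurate, the dominant eigenvector of one product already solves the problem.

**Theorem 3.2.** *Under Assumption 2.1, let $0<\delta\le1/3$ and $\ell\ge\gamma^{-1}\log(1000r/\delta)$, and suppose that*
$$\Delta\le10^{-5}\delta^2\min\{\gamma/r,\ 1/\ell\}.\tag{3.1}$$
*With probability at least $1-\delta$, the matrix $W=\widehat M_\ell\cdots\widehat M_1$ has a unique eigenvalue of largest modulus, this eigenvalue is simple, and its unit eigenvector $w$ satisfies*
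$$\|w_\perp\|^2\le\frac{16\eta}\delta,\qquad \sin\angle(Qw,x)\le\frac{5\varepsilon}{\sqrt{\gamma\delta}} .$$

*Proof.* In an orthonormal basis that starts with $u$, write
$$W=\begin{bmatrix}\alpha&g^*\\ f&F\end{bmatrix}.$$
Lemma 3.1, applied to each basis vector, gives
$$\mathbb E\|f\|^2\le\eta,\qquad \mathbb E\|g\|^2\le r,\qquad \mathbb E|\alpha-\theta^\ell|^2\le2\ell\Delta,\qquad \mathbb E\|F\|_F^2\le r\big((1-\gamma)^\ell+\eta\big).$$
By Markov's inequality, with probability at least $1-\delta$ none of these four quantities exceeds $4/\delta$ times its bound. On this event, the hypotheses and $1-\theta^\ell\le\ell\Delta$ imply
$$|\alpha-1|\le\tfrac18,\qquad\|F\|\le\tfrac18,\qquad\|f\|\,\|g\|\le\tfrac1{64}.$$

A similarity $\operatorname{diag}(1,tI)$, for a suitable $t>0$, makes both off-diagonal blocks have norm at most $1/8$. So $W$ is similar to $\operatorname{diag}(1,0)+E$ with $\|E\|\le1/4$. By the Bauer–Fike theorem and continuity of eigenvalues, $W$ has exactly one eigenvalue $\mu$ with $|\mu-1|\le1/4$, and all the others have modulus at most $1/4$.

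The second block row of $Ww=\mu w$ reads $(\mu I-F)w_\perp=(u^*w)f$. Hence $\|w_\perp\|\le2\|f\|$, which is the first bound. The second follows from (2.1) and $\sin\angle(Qw,x)\le\|w_\perp\|+\sin\angle(Qu,x)$. ∎

This simple method reads at most $9r\ell$ rows. Section 4 removes both the restriction (3.1) and the factor $\delta^{-1/2}$.

### 3.2. Theoretical results on the number of rows required

The next theorem shows that (1.2) is needed even for a crude approximation, and even when the eigenvectors lie exactly in the subspace.

**Theorem 3.3.** *Let $r\ge2$, $0<\gamma\le1/20$, $n\ge r\lceil1/\gamma\rceil$, $N\ge1$ and $0\le\delta\le1/3$. There is a matrix $Q\in\mathbb R^{n\times r}$ with the following property. Consider an algorithm that, for any $N$ matrices satisfying Assumption 2.1 with $\varepsilon=0$, finds all $N$ leading eigenvectors to within an angle less than $\pi/4$, with probability at least $1-\delta$.*

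- (i) *If it uses one fixed set of at most $s$ rows, then $s\ge c\min\{n,\ \gamma^{-1}r\log(rN/\delta)\}$.*
- (ii) *If $N=1$ and it uses at most $s$ adaptive rows, then $s\ge c\,r/\gamma$.*

For $\delta=0$ the minimum in (i) is $n$. Thus no set of $o(n)$ rows works for all matrices.

*Proof.* Take $r$ disjoint blocks of $m=\lfloor n/r\rfloor\ge1/\gamma$ indices. Let $q_a$ be the unit vector that is constant on block $a$ and zero elsewhere, and let $Q=[q_1,\dots,q_r]$. For subsets $J_a$ of the blocks, define
$$A=\frac12\Big(I+QQ^T-\sum_{a=1}^r\sum_{j\in J_a}e_je_j^T\Big).$$
Reading row $j$ reveals only whether $j$ belongs to one of the sets $J_a$.

Call block $a$ *clean* if $J_a=\emptyset$, and a *decoy* if $|J_a|=h:=\lceil4\gamma m\rceil\le5\gamma m$. On a clean block, $A$ has the eigenpair $(1,q_a)$ and otherwise only the eigenvalue $1/2$.

On a decoy, consider the plane spanned by the two parts of $q_a$ on and off $J_a$. There $2A-I$ has trace $0$ and determinant $-(1-h/m)$, and its other eigenvalues on the block are $0$ or $-1$. So the eigenvalues of $A$ on a decoy lie between $0$ and $\frac12(1+\sqrt{1-h/m})\le1-\gamma$.

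Hence, if exactly one block $a$ is clean and the others are decoys, Assumption 2.1 holds with $x=q_a$. A vector is at an angle less than $\pi/4$ from at most one $q_a$, so we may regard the output as a guess $\hat a$ of the clean block.

Let $\mathbb P_T$ be the law in which the blocks in $T$ are clean and the others are independent, uniformly random decoys. A random $J_a$ avoids $t\le m/2$ given indices with probability
$$\prod_{i<t}\Big(1-\frac h{m-i}\Big)\ge(1-10\gamma)^t\ge e^{-20\gamma t}.\tag{3.2}$$

*(i)* We may assume $s\le n/400$. Fix the random choices of the algorithm, and with them the row set. Call a block *light* if at most $100s/r\le m/2$ of its rows are read. At least $0.99r$ blocks, and so at least two, are light. Put $p=\exp(-2000\gamma s/r)$.

For a light block $a\notin T$, the data under $\mathbb P_{T\cup\{a\}}$ have the law of the data under $\mathbb P_T$ conditioned on $J_a$ avoiding the rows read. By (3.2), every event $E$ determined by the data satisfies
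$$\mathbb P_T(E)\ge p\,\mathbb P_{T\cup\{a\}}(E).\tag{3.3}$$

Choose the clean block uniformly at random. By (3.3) with $T=\emptyset$, any rule succeeds with probability at most
$$\frac1{100}+\frac1{rp}\sum_a\mathbb P_\emptyset(\hat a=a)\le\frac1{100}+\frac1{rp}.$$
For distinct light blocks $a$ and $b$, (3.3) also gives
$$\mathbb P_{\{a\}}(\hat a\ne a)+\mathbb P_{\{b\}}(\hat a\ne b)\ge p\,\big(\mathbb P_{\{a,b\}}(\hat a\neq a)+\mathbb P_{\{a,b\}}(\hat a\ne b)\big)\ge p .$$
Averaging over such pairs shows that any rule fails with probability at least $0.49p$.

Now draw the $N$ matrices independently. The posterior distribution of the $N$ clean blocks is a product, so all $N$ guesses are correct with probability at most $(1-0.49p)^N$. These bounds do not depend on the random choices that we fixed. Therefore
$$\tfrac23\le\tfrac1{100}+\tfrac1{rp},\qquad 1-\delta\le e^{-0.49pN}.$$
It follows that $p\le1.53/r$ and $p\le2.5\,\delta/N$. Both bounds are at most $0.84$, so $\log(1/p)\ge c\log(rN/\delta)$, which proves (i).

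*(ii)* Let $t=\lfloor1/(100\gamma)\rfloor$, and let $s_a$ be the number of rows read in block $a$. Run the algorithm under $\mathbb P_{\{a\}}$, and couple this with a run in which block $a$ is replaced by an independent decoy.

By (3.2), with conditional probability at least $1-10\gamma t\ge0.9$ the set $J_a$ avoids the first $\min\{t,s_a\}$ rows that the first run reads in block $a$. In that case either the runs coincide or both have $s_a>t$. Hence
$$\mathbb P_\emptyset(\hat a=a\text{ or }s_a>t)\ge0.9\cdot\tfrac23=0.6 .$$
Summing over $a$ gives $1+s/(t+1)\ge0.6r$. Thus $s\ge0.1\,r(t+1)\ge r/(1000\gamma)$. ∎

Pooling the rows into one least-squares problem does not attain this bound.

**Proposition 3.4.** *Let $r\le s\le cr^2$. There are $Q$ and $A$ satisfying Assumption 2.1, with $\gamma=1/4$ and $\varepsilon=0$, for which the following holds. If $S$ consists of $s$ independent leverage-score samples from $Q$, then with probability at least $0.8$ every dominant eigenvector $y$ of (1.1) has $Qy\perp x$.*

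*Proof.* Let $\beta=\lceil100s/r\rceil\le101s/r$. Use $r$ blocks of size $\beta^2$, with $n=r\beta^2$ and $Q$ as in the previous proof. The leverage scores are uniform. Choose an index $j_a$ in each block $a\ge2$ and set
$$A=q_1q_1^T+\frac14\sum_{a\ge2}(q_a+e_{j_a})(q_a+e_{j_a})^T .$$
Then $x=q_1$, $\lambda_1=1$ and $\lambda_2\le3/4$.

The matrix (1.1) is diagonal. Its $a$th entry is the average of $(Aq_a)_j/(q_a)_j$ over the samples $j$ in block $a$, or zero if there are none. For $a=1$ this is at most $1$. For $a\ge2$ the ratios are nonnegative, and the ratio at $j_a$ is at least $\beta/4$.

Each sample is one of the $j_a$ with probability at least $1/(2\beta^2)$. For small $c$, some $j_a$ is therefore sampled with probability at least $1-e^{-3}$. Condition on the time and the block $a$ of the first such sample. Every other sample lies in block $a$ with probability at most $1/r$, so the expected number of samples in this block is at most $2s/r$. With probability at least $0.9$ there are at most $20s/r$ of them, and then the $a$th diagonal entry is at least $5/4$. ∎

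Two other features of Rayleigh–Ritz cannot be retained with few rows.

**Proposition 3.5.**

- (i) *For odd $n\ge3$ there is $Q\in\mathbb R^{n\times2}$ with the following property. Consider symmetric matrices with $\|A\|\le2$, a simple eigenvalue $0$ whose eigenvector lies in $\operatorname{span}(Q)$, and all other eigenvalues of modulus at least $1/2$. Recovering this eigenvector exactly, with probability $2/3$ for each such matrix, requires at least $(n-1)/6$ fixed rows.*
- (ii) *Suppose that $\operatorname{span}(Q)$ contains the constant vector, and fix any $C_1$. An algorithm that achieves $|\hat\lambda-\lambda_1|\le C_1\varepsilon^2\lambda_1$ with probability $2/3$, under Assumption 2.1 with $\gamma=1/2$, requires at least $n/3$ rows, even adaptive ones.*

*Proof.* (i) Split $\{2,\dots,n\}$ into sets $I_1,I_2$ of size $m=(n-1)/2$. Let $q$ be the constant unit vector on $I_1$ and let $Q=[q,e_1]$. For $k\in I_1$ and $j\in I_2$ put
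$$A=I-qq^T-(e_1-e_j)(e_1-e_j)^T,\qquad A'=A+\tfrac12(e_je_k^T+e_ke_j^T).$$
The matrix $A$ has null vector $q$, and its other eigenvalues are $\pm1$. The matrix $A'$ has null vector $q-e_1/(2\sqrt m)$, and it is admissible by Weyl's inequality. The two matrices differ only in rows $j$ and $k$, so one of these rows must be read with probability at least $1/3$. Averaging over $j$ and $k$ gives $s/m\ge1/3$.

(ii) Let $q$ be the constant unit vector, $A=qq^T$ and $A'=A+te_je_j^T$. For $A$ the only admissible answer is $1$. For $A'$ we have $\lambda_1\ge1+t/n$ and $\varepsilon=O(t)$, so $1$ is not admissible when $t>0$ is small. On input $A$, every row must therefore be read with probability at least $1/3$. ∎

Part (ii) is consistent with the loss of eigenvalue accuracy seen in several experiments of [9].

## 4. Main algorithm

The algorithm has an *offline* phase, which sees only $Q$, and an *online* phase, which is run for each matrix. Put
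$$L=\lceil1000/\gamma\rceil,\qquad K=\text{the least odd integer}\ \ge C_0\log(r/\delta),$$
where $C_0$ is a sufficiently large absolute constant.

Step 1 below is the method of Theorem 3.2. If (3.1) fails, a single unlucky factor may destroy the wanted component of a long product. Step 2 guards against this by keeping a fraction of the previous iterate. It produces a list of vectors, one of which is close to $u$. Step 3 turns a small angle into a good Rayleigh quotient, and step 4 finds a good entry of the list.

**Algorithm 1.** *Input:* $Q$, $\gamma$, $\delta$.

*Offline phase.* Draw $4KL$ independent copies of the matrix $Z$ of Lemma 2.3. Arrange them in four *banks*, each made of $K$ *groups* of $L$ copies. Draw $k_1,\dots,k_K$ independently and uniformly from $\{0,\dots,L-1\}$. The row set consists of the indices of all nonzero columns of the copies.

*Online phase.* Read these rows of $A$ and form all the matrices $ZAQ$. Then proceed as follows.

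1. Let $P_1,\dots,P_K$ be the products over the groups of bank 1. Let $w$ be a unit eigenvector of $P_K\cdots P_1$ for an eigenvalue of largest modulus. Let $\sigma=\operatorname{median}_t\|P_t\|_F$.

2. Let $P_1',\dots,P_K'$ be the products over the groups of bank 2. For each $X_0\in\{I,ww^*\}$ and each $\rho=2^{1-j}\sigma$ with $0\le j\le\lceil\log_2(10\sqrt r)\rceil$, compute
$$X_t=\tfrac1{30}X_{t-1}+\rho^{-2}P'_tX_{t-1}P_t'^{\,*},\qquad t=1,\dots,K.\tag{4.1}$$
Collect a leading unit eigenvector of every $X_t$, $0\le t\le K$, in a list $\mathcal L_0$. If $\sigma=0$, take $\mathcal L_0=\{w\}$.

3. Let $B_i$ be the product of the first $k_i$ matrices in group $i$ of bank 3. Let $\mathcal L$ consist of $w$ and all the nonzero vectors $B_iy$ with $y\in\mathcal L_0$, normalized.

4. Let $\overline M_i$ be the average over group $i$ of bank 4. For $y,y'\in\mathcal L$, choose the phase of $y'$ so that $y^*y'\ge0$, and put
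$$\Gamma(y,y')=\operatorname{median}_i\ \operatorname{Re}\,(y'-y)^*\overline M_i(y'+y).$$
Let $\hat y\in\mathcal L$ minimize $\max_{y'\in\mathcal L}\Gamma(y,y')$.

*Output:* $\hat x=Q\hat y$ and $\hat\lambda=\operatorname{median}_i\operatorname{Re}\hat y^*\overline M_i\hat y$.

**Theorem 4.1.** *Let $0<\delta\le1/3$. Algorithm 1 uses a fixed set of at most $C\gamma^{-1}r\log(r/\delta)$ rows. For every $A$ satisfying Assumption 2.1, with probability at least $1-\delta$,*
$$\sin^2\angle(\hat x,x)\le C\Delta/\gamma\le C\varepsilon^2/\gamma.\tag{4.2}$$
*If $\Delta\le10^{-12}\gamma$, then on the same event*
$$\lambda_1-\hat x^*A\hat x\le360\,(\lambda_1-\theta),\qquad|\hat\lambda-\lambda_1|\le20\,\lambda_1\sqrt{\gamma\Delta}.\tag{4.3}$$
*With $\delta/N$ in place of $\delta$, these bounds hold simultaneously for any $N$ such matrices, using the same rows.*

For a dense matrix, multiplying the $s$ rows by $Q$ costs $O(snr)$ operations. Steps 1–4 act on $r\times r$ matrices, and their cost is polynomial in $r$, $1/\gamma$ and $\log(1/\delta)$ and independent of $n$. If $Q$ is updated along the sequence, the offline phase is repeated.

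## 5. Analysis of the online phase

If $\eta>10^{-12}$, then (4.2) is trivial with $C=10^{12}$. Throughout this section we therefore suppose that Assumption 2.1 holds with $\eta\le10^{-12}$. Then
$$L\Delta\le10^{-8},\qquad(1-\gamma)^L\le e^{-1000}.$$

We use the following fact about medians. If each of $K$ independent random variables leaves a given interval with probability at most $0.1$, then their median leaves it with probability at most $2^K0.1^{K/2}\le(2/3)^K$.

Define the cone
$$\mathcal C=\{y\ne0:\ \|y_\perp\|^2\le10^{-4}\|y\|^2\}.$$

**Lemma 5.1.** *Let $y_0\in\mathcal C$ be a unit vector, and let $y_k$ be as in Lemma 3.1. For each $k\le L$ we have $\|y_k\|\ge1/2$ with probability at least $0.99$. Also, with probability at least $0.99$, both $\|y_L\|\ge1/2$ and $y_L\in\mathcal C$.*

*Proof.* We have $\theta^k|u^*y_0|\ge3/4$. By Lemma 3.1(d) and Chebyshev's inequality,
$$\mathbb P(\|y_k\|<\tfrac12)\le16(10^{-4}+2L\Delta)\le0.002 .$$
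By Lemma 3.1(b) and Markov's inequality, $\|(y_L)_\perp\|^2>10^{-4}/4$ has probability at most $4(e^{-1000}+10^4\eta)\le10^{-7}$. Outside these two events, with $k=L$, we have $y_L\in\mathcal C$. ∎

For $X\succeq0$ write $b(X)=\operatorname{tr}((I-uu^*)X)$.

**Lemma 5.2.** *Fix $\rho\in[1/2,1]$ and a matrix $X_0$. Suppose that $X_0\succeq v_0v_0^*$ for a unit vector $v_0\in\mathcal C$, and that $b(X_0)\le B\eta$. With probability at least $1-(2^{-K}B)^{1/2}$, the iteration (4.1) has a time $t\le K$ at which every leading unit eigenvector $y$ of $X_t$ satisfies $\|y_\perp\|^2\le200\eta$.*

*Proof.* Call $t$ *good* if $b(X_t)\le100\eta\operatorname{tr}X_t$. At a good time,
$$\|X_t\|\ge u^*X_tu\ge\tfrac12\operatorname{tr}X_t>0,\qquad b(X_t)\ge\|X_t\|\,\|y_\perp\|^2,$$
so $\|y_\perp\|^2\le200\eta$. If $\eta=0$, then $t=0$ is good. Suppose that $\eta>0$, and let $E$ be the event that no time in $\{0,\dots,K\}$ is good.

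We first show that $b(X_t)$ decays quickly until a good time occurs. Apply Lemma 3.1(b) to each eigenvector of $X_{t-1}$, and use $\rho^{-2}\le4$. The conditional mean of $b(X_t)$ is at most
$$\big(\tfrac1{30}+4e^{-1000}\big)\,b(X_{t-1})+4\eta\operatorname{tr}X_{t-1}.$$
If $t-1$ is not good, this is at most $b(X_{t-1})/10$. By induction,
$$\mathbb E[\mathbf 1_E\,b(X_K)]\le10^{-K}B\eta.\tag{5.1}$$

Next we show that $X_t$ itself decays more slowly. Define vectors $v_t$ recursively. If $P_t'v_{t-1}\in\mathcal C$ and $\|P'_tv_{t-1}\|\ge\|v_{t-1}\|/2$, set $v_t=P'_tv_{t-1}$. Otherwise set $v_t=v_{t-1}/\sqrt{30}$. In both cases $v_t\in\mathcal C$, and $X_t\succeq v_tv_t^*$ by (4.1) and induction.

By Lemma 5.1, the second case has conditional probability at most $0.01$. So the conditional mean of $\|v_t\|^{-2}$ is at most $(4+0.3)\|v_{t-1}\|^{-2}$, and
$$\mathbb E\|v_K\|^{-2}\le5^K.\tag{5.2}$$

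On $E$ we have $b(X_K)>100\eta\operatorname{tr}X_K\ge\eta\|v_K\|^2$. By the Cauchy–Schwarz inequality, (5.1) and (5.2),
$$\mathbb P(E)\le\mathbb E\Big[\mathbf 1_E\Big(\frac{b(X_K)}{\eta\|v_K\|^2}\Big)^{1/2}\Big]\le(10^{-K}B\cdot5^K)^{1/2}.\qquad∎$$

**Lemma 5.3.** *Fix a unit vector $y$ with $\|y_\perp\|^2\le200\eta$. With probability at least $1-0.11^K$, some $B_iy$ in step 3 is nonzero and satisfies $D(B_iy)\le120\Delta$.*

*Proof.* Since $k_i$ is uniform on $\{0,\dots,L-1\}$, Lemma 3.1(c) gives
$$\mathbb E\,(B_iy)^*(I-M)B_iy\le\frac{200\eta+2L\Delta}L\le3\Delta .$$
So this quadratic form is at most $30\Delta$ with probability at least $0.9$. As $y\in\mathcal C$, Lemma 5.1 gives $\|B_iy\|\ge1/2$ with probability at least $0.99$. The $K$ trials are independent. ∎

**Lemma 5.4.** *Fix the list $\mathcal L$. With probability at least $1-2|\mathcal L|^2(2/3)^K$, step 4 gives*
$$D(\hat y)\le3\min_{y\in\mathcal L}D(y),\qquad|\hat\lambda-1|\le D(\hat y)+\sqrt{\gamma D(\hat y)}.$$

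*Proof.* Take $y,y'\in\mathcal L$ with $y^*y'\ge0$, and put $d=D(y)+D(y')$. By (2.1) and the triangle inequality for sines of angles,
$$\|y-y'\|^2\le2\sin^2\angle(y,y')\le4d/\gamma .$$
The variable $\operatorname{Re}(y'-y)^*\overline M_i(y'+y)$ has mean $D(y)-D(y')$. By (2.2), its variance is at most
$$\frac{\|y-y'\|^2}L\,(y+y')^*(I-M)(y+y')\le\frac{4d}{\gamma L}\cdot2d\le\frac{8d^2}{1000}.$$
It therefore deviates from its mean by more than $d/3$ with probability at most $0.1$.

Similarly, $\operatorname{Re}y^*\overline M_iy$ has mean $1-D(y)$ and variance at most $\gamma D(y)/1000$. It deviates from its mean by more than $\sqrt{\gamma D(y)}$ with probability at most $0.1$.

Take medians and a union bound. With the stated probability, the bound on $\hat\lambda$ holds, and for all pairs
$$|\Gamma(y,y')-D(y)+D(y')|\le\tfrac13\big(D(y)+D(y')\big).$$
Let $y_*$ minimize $D$ on $\mathcal L$. For every $y'$,
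$$\Gamma(y_*,y')\le\tfrac43D(y_*)-\tfrac23D(y')\le\tfrac23D(y_*).$$
By the choice of $\hat y$,
$$\tfrac23D(\hat y)-\tfrac43D(y_*)\le\Gamma(\hat y,y_*)\le\tfrac23D(y_*),$$
so $D(\hat y)\le3D(y_*)$. ∎

*Proof of Theorem 4.1.* The number of rows is at most $36KLr$, which has the stated order. We expose the four independent banks in turn.

*Bank 1.* By Lemma 3.1(a), $\mathbb E\|P_t\|_F^2\le r$. By Lemma 5.1, $\|P_tu\|\ge1/2$ with probability at least $0.99$. Thus each $\|P_t\|_F$ lies in $[1/2,5\sqrt r]$ with probability at least $0.95$, and $\sigma$ lies there with probability at least $1-(2/3)^K$. In that case one of the values of $\rho$ in step 2 belongs to $[1/2,1]$.

Put $B=10^9r^2K/\delta^2$. We claim that, except with probability $\delta/2$, one of the two choices of $X_0$ satisfies the hypotheses of Lemma 5.2.

- Suppose that (3.1) holds with $\ell=KL$ and with $\delta/2$ in place of $\delta$. By Theorem 3.2, except with probability $\delta/2$ we have $\|w_\perp\|^2\le32\eta/\delta\le10^{-4}$. Take $X_0=ww^*$ and $v_0=w$.
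- Otherwise $\eta\ge10^{-9}\delta^2/(rK)$. Take $X_0=I$ and $v_0=u$, for which $b(X_0)\le r\le B\eta$.

*Bank 2.* By Lemma 5.2, except with probability $(2^{-K}B)^{1/2}$, the list $\mathcal L_0$ contains a vector with $\|y_\perp\|^2\le200\eta$.

*Bank 3.* By Lemma 5.3, except with probability $0.11^K$, the list $\mathcal L$ contains a vector with $D\le120\Delta$.

*Bank 4.* We always have $|\mathcal L|\le CK^3$. By Lemma 5.4, except with probability $CK^6(2/3)^K$,
$$D(\hat y)\le360\Delta,\qquad|\hat\lambda-1|\le360\Delta+\sqrt{360\gamma\Delta}\le20\sqrt{\gamma\Delta}.$$

The total failure probability is at most
$$\tfrac\delta2+(2/3)^K+(2^{-K}B)^{1/2}+0.11^K+CK^6(2/3)^K,$$
which is at most $\delta$ when $C_0$ is large. This proves (4.3), and (4.2) follows from (2.1). The statement for $N$ matrices is a union bound. ∎

## 6. Related algorithms

The closest work is [9], from which we take the problem and the idea of choosing the rows from $Q$. The sketched Rayleigh–Ritz method [16] uses an embedding of $[Q,AQ]$, and the randomized Rayleigh–Ritz method of Shao [18] uses a random test space. These methods apply to more general eigenproblems than ours, but they access all of $A$.

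For linear systems, Jones and Nakatsukasa [11] choose rows from $A(p_0)Q$ and prove that they remain good when $A(p)$ is sufficiently close to $A(p_0)$. DEIM [2] and active regression [3, 5] approximate a vector whose entries can be read, which is not the case for an eigenvector. The sublinear-time eigenvector algorithms of [1, 15] need no trial subspace, but they have an additive error that is reduced by taking more samples. To our knowledge, no earlier result gives an error proportional to $\varepsilon$ from a number of fixed rows that is independent of $n$ and $\varepsilon$.

Several of our tools come from elsewhere.

- Unbiased least-squares estimators were studied in [4]. Lemma 2.3 only combines [5] with [8], where unbiased sampled projections are used for gradient descent.
- Products of independent estimates appear in the golfing scheme [7] and in the analysis of Oja's algorithm [10]. In the latter, the number of samples grows as the target error decreases.
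- Step 4 is a median-of-means tournament in the sense of [12, 13].
- The change of measure in Theorem 3.3 is of the kind used for best-arm identification [14].

## 7. Smallest eigenvalues and SVD

Let $A$ be any Hermitian matrix whose spectrum lies in a known interval $[a,b]$. Theorem 4.1 applies to $A-aI$ for the largest eigenvalue and to $bI-A$ for the smallest. The rows of the shifted matrices are obtained from the same rows of $A$.

For a discretized differential operator, $b$ is large and the resulting $\gamma$ is tiny. A smaller shift is often enough. Apart from the bound $\Delta\le\varepsilon^2$, our proofs use positive semidefiniteness only through
$$Q^*A^2Q\preceq\lambda_1Q^*AQ,\tag{7.1}$$
which also implies $M\succeq0$. Let $\lambda_{\min}$ be the smallest eigenvalue, let $g>0$ be its gap, and put $H=A-\lambda_{\min}I$. Suppose that $b\ge\lambda_{\min}+g$ and
$$\|Hv\|^2\le(b-\lambda_{\min})\,v^*Hv\qquad\text{for all }v\in\operatorname{span}(Q).$$
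Expanding the square shows that $bI-A$ satisfies (7.1). All the bounds stated in terms of $\Delta$ then hold for $bI-A$, with $\gamma=g/(b-\lambda_{\min})$. The number of rows is thus governed by the action of $A$ on the snapshots rather than by $\|A\|$.

For the leading singular vectors of a matrix $F$ with $\sigma_1>\sigma_2$ and $\|F\|\le b$, let $Q_{\rm left}$ and $Q_{\rm right}$ be bases of the two snapshot spaces. Apply Theorem 4.1 to
$$A=\begin{bmatrix}bI&F\\F^*&bI\end{bmatrix},\qquad Q=\begin{bmatrix}Q_{\rm left}&0\\0&Q_{\rm right}\end{bmatrix},\qquad\gamma=\frac{\sigma_1-\sigma_2}{b+\sigma_1}.$$
The algorithm then reads a fixed set of rows and columns of $F$.

Our results concern one extreme eigenpair. They do not cover several eigenpairs at once, or eigenvectors of nonnormal matrices. We also do not know whether adaptive rows can remove the factor $\log r$. The constants in Algorithm 1 were chosen to simplify the proofs, and we have not tested it numerically.

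## References

1. R. Bhattacharjee, C. Musco and D. Rutkowski, *Sublinear time eigenvector approximation via column sampling*, arXiv:2608.00840, 2026.
2. S. Chaturantabut and D. C. Sorensen, *Nonlinear model reduction via discrete empirical interpolation*, SIAM J. Sci. Comput., 32 (2010), pp. 2737–2764.
3. X. Chen and E. Price, *Active regression via linear-sample sparsification*, COLT, 2019.
4. M. Dereziński, M. K. Warmuth and D. Hsu, *Unbiased estimators for random design regression*, J. Mach. Learn. Res., 23 (2022).
5. M. Dolbeault and M. A. Chkifa, *Randomized least-squares with minimal oversampling and interpolation in general spaces*, arXiv:2306.07435, 2023.
6. I. Fumagalli, A. Manzoni, N. Parolini and M. Verani, *Reduced basis approximation and a posteriori error estimates for parametrized elliptic eigenvalue problems*, ESAIM Math. Model. Numer. Anal., 50 (2016), pp. 1857–1885.
7. D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory, 57 (2011), pp. 1548–1566.
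8. R. Gruhlke, A. Nouy and P. Trunschke, *Optimal sampling for stochastic and natural gradient descent*, arXiv:2402.03113, 2024.
9. F. Hrobat and Y. Nakatsukasa, *Solving a sequence of eigenvalue problems using snapshot and row subsampling*, arXiv:2610.19326, 2026.
10. P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford, *Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm*, COLT, 2016.
11. E. Jones and Y. Nakatsukasa, *SubApSnap: Solving parameter-dependent linear systems with a snapshot and subsampling*, arXiv:2510.04825, 2025.
12. G. Lecué and M. Lerasle, *Robust machine learning by median-of-means: theory and practice*, Ann. Statist., 48 (2020), pp. 906–931.
13. G. Lugosi and S. Mendelson, *Risk minimization by median-of-means tournaments*, J. Eur. Math. Soc., 22 (2020), pp. 925–965.
14. S. Mannor and J. N. Tsitsiklis, *The sample complexity of exploration in the multi-armed bandit problem*, J. Mach. Learn. Res., 5 (2004), pp. 623–648.
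15. N. Menand and E. Waingarten, *Locally approximating the top eigenvector of bounded entry matrices*, arXiv:2607.08556, 2026.
16. Y. Nakatsukasa and J. A. Tropp, *Fast and accurate randomized algorithms for linear systems and eigenvalue problems*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1183–1214.
17. B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.
18. N. Shao, *Stabilizing the Rayleigh–Ritz procedure by randomization*, arXiv:2604.01037, 2026.
19. P. Sirković and D. Kressner, *Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 695–718.
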